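# Equivalence of Partial and Marginal Symmetries in Graphical Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Summary.** The colours of a graph can be read as equalities among the concentrations, partial correlations, covariances or marginal correlations of a graphical Gaussian model. Højsgaard and Lauritzen found when the first two readings give the same model. We determine, for every coloured graph, which of the six pairs of readings agree. Two pairs agree exactly when the colouring is edge regular, and three exactly when it is walk regular, a condition on numbers of coloured walks. Our main result is that partial and marginal correlations give the same model exactly when walk regularity can be reached by merging vertex colour classes. For decomposable graphs only walks of length two need be counted. Estimation by averaging over colour classes, known to be valid under permutation symmetry, is shown to be valid for all data if and only if the colouring is walk regular.

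*Keywords:* coloured graph; covariance selection; decomposable graph; effective resistance; partial correlation; walk regularity.

## 1. Introduction

This paper compares four ways of imposing symmetry on a graphical Gaussian model. Højsgaard and Lauritzen (2008) used a coloured graph to prescribe equal concentrations (RCON), or equal partial variances and partial correlations (RCOR). Their Proposition 1 says that the two models agree precisely when edges of the same colour join the same vertex colour classes. This property is now called *edge regularity* (Gehrmann, 2011; Gehrmann and Lauritzen, 2012).

Keeping the conditional independences, we may instead prescribe equal variances and covariances (MCOV), or equal variances and marginal correlations (MCOR). All four models agree when the colour classes are orbits of a permutation group (RCOP). We extend Proposition 1 to the classification in Table 1, which holds for every coloured graph.

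**Table 1.** Conditions for equality of symmetry models (Theorem 1).

| Pairs of models | Necessary and sufficient condition |
|---|---|
| RCON and RCOR (known); MCOV and MCOR | edge regular |
| RCON and MCOV; RCON and MCOR; RCOR and MCOV | walk regular |
| RCOR and MCOR | walk regular after merging vertex classes |

The first two rows follow from expansions around diagonal matrices. The last row is the main contribution. Both models in it are curved in general, and they are tangent at every diagonal matrix that they contain, whatever the colouring. We prove that their equality nevertheless forces an edge regular vertex colouring, even if no vertex restrictions were imposed. We also give a local criterion for decomposable graphs (Theorem 2), and find the exact scope of the averaging method for RCOP models (Theorem 3).

Earlier work has treated the relation between concentrations and covariances. For complete graphs, agreement of their linear structures is governed by Jordan algebras (Jensen, 1988) and is tied to explicit estimation (Szatrowski, 1980). Linear relations among covariances in particular RCON models were studied by Sturmfels and Uhler (2010), Davies and Marigliano (2020) and Göbel and Misra (2025). The closest result is Theorem 3.1 of Biaggi et al. (2025). It implies that covariances are constant on the colour classes of a connected block graph satisfying their condition of triangle regularity. Our Theorem 2 extends this conclusion to all decomposable graphs. To our knowledge, the last row of Table 1 has not been considered before.

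Three models from Højsgaard and Lauritzen (2008) illustrate the possibilities. We return to them in Section 5.

*Frets' heads.* The model for head measurements of two brothers is invariant under exchange of the brothers. Its colours can therefore be read in any of the four ways.

*Anxiety and anger.* This RCOR model is a four-cycle with edge classes $\{12,23\}$ and $\{14,34\}$, and with each vertex in a class of its own. It is not edge regular. One may still ask whether its pairs of equal partial correlations can be reported as pairs of equal correlations.

*A four-cycle with vertex restrictions.* Adding the vertex classes $\{1,3\}$ and $\{2,4\}$ to the preceding model makes it edge regular, although it is not RCOP.

## 2. Preliminaries and notation

### 2.1. Graph colouring

Let $\mathcal G=(V,E)$ be a finite simple graph, and let $\mathcal V$ and $\mathcal E$ be partitions of $V$ and $E$ into colour classes. For $u\in\mathcal V$, let $T^u$ be the diagonal indicator matrix of $u$. For $u\in\mathcal E$, let it be the adjacency matrix of $u$. We put
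$$\mathcal L=\operatorname{span}\{T^u:u\in\mathcal V\cup\mathcal E\},\qquad \mathcal H=\operatorname{span}\{T^u:u\in\mathcal E\},$$
and write $\mathcal D$ for the diagonal matrices in $\mathcal L$ with positive diagonal. The map $\pi$ sets to zero all off-diagonal entries that do not correspond to edges.

We call $(\mathcal V,\mathcal E)$ *walk regular* if
$$\pi(X^m)\in\mathcal L\quad\text{for all }X\in\mathcal L\tag{1}$$
and all $m\ge1$. To interpret this, attach to each vertex a loop of its own colour. Comparing coefficients in (1) gives the following condition: for each multiset of colours, the number of walks from $\alpha$ to $\beta$ using that multiset depends only on the colour of the edge or loop $\alpha\beta$. With one vertex colour and one edge colour this is 1-walk-regularity (Dalfó et al., 2009).

If (1) holds for $m=2$, the graph is *triangle regular*; this is the condition of Biaggi et al. (2025). Equivalently, $\mathcal L$ is closed under
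$$X*Y=\pi(XY+YX).$$
For $i\in\mathcal V$ and $u\in\mathcal E$, the entry of $T^i*T^u$ at an edge of $u$ counts the ends of that edge lying in $i$. Triangle regularity therefore implies edge regularity.

Let $d_u(\alpha)$ be the number of edges of colour $u$ at $\alpha$. We say that $u$ *covers* $\alpha$ if $d_u(\alpha)>0$. The *degree colouring* $\mathcal V_0$ groups the vertices by their degree vectors $d(\alpha)=(d_u(\alpha))_{u\in\mathcal E}$.

### 2.2. Graphical Gaussian models

Let $\mathcal S(\mathcal G)$ be the space of symmetric matrices fixed by $\pi$, and let $\mathcal S^+(\mathcal G)$ consist of its positive definite members. The uncoloured model comprises the distributions $\mathcal N(0,\Sigma)$ with $K=\Sigma^{-1}\in\mathcal S^+(\mathcal G)$.

Let $\Omega$ be the image under $\pi$ of the cone of all positive definite matrices. We use the standard fact that
$$\tau(K)=\pi(K^{-1})$$
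is an analytic diffeomorphism from $\mathcal S^+(\mathcal G)$ onto $\Omega$ (Dempster, 1972; Lauritzen, 1996). Given a matrix $W$ of sums of squares and products with $f$ degrees of freedom, twice the log-likelihood is $f\log\det K-\operatorname{tr}(KW)$. The estimate in the uncoloured model is $\tau^{-1}\{\pi(W)/f\}$, and it exists exactly when $\pi(W)\in\Omega$.

## 3. Four types of symmetry restriction

### 3.1. Model specification

Put $\mathcal C=\{A(I+H)A:A\in\mathcal D,\ H\in\mathcal H\}$. The four models are the following subsets of $\mathcal S^+(\mathcal G)$:
$$\begin{aligned}
\text{RCON:}\quad&\mathcal S^+=\{K:K\in\mathcal L\},&\qquad\text{MCOV:}\quad&\mathcal S^*=\{K:\tau(K)\in\mathcal L\},\\
\text{RCOR:}\quad&\mathcal R^+=\{K:K\in\mathcal C\},&\text{MCOR:}\quad&\mathcal R^*=\{K:\tau(K)\in\mathcal C\}.
\end{aligned}$$

### 3.2. Model properties

Let $O$ be either $\mathcal S^+(\mathcal G)$ or $\Omega$. This set is open and convex in $\mathcal S(\mathcal G)$, contains $I$, and is invariant under $X\mapsto AXA$ for positive diagonal $A$. Thus $O\cap\mathcal L$ is open and convex in $\mathcal L$. Writing $X=A(I+H)A$, where $H$ has zero diagonal, gives analytic coordinates on $O$. In these coordinates $O\cap\mathcal C$ is the product of $\mathcal D$ and an open convex subset of $\mathcal H$.

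Each model is therefore a connected analytic submanifold of dimension $|\mathcal V|+|\mathcal E|$, cut out of $\mathcal S^+(\mathcal G)$ by analytic equations. Suppose that the equations of one model hold on a subset of positive measure in another. They then hold throughout it, so one model includes the other. The smaller is closed in the larger, and it is open because the dimensions agree. Hence they are equal.

All four models contain $A^2$ for $A\in\mathcal D$. The derivative of $\tau$ there is $X\mapsto-A^{-2}XA^{-2}$, so their tangent spaces at $A^2$ are
$$\operatorname{span}\mathcal D+A^j\mathcal HA^j,\qquad
j=\begin{cases}0&\text{for RCON},\\1&\text{for RCOR and MCOR},\\2&\text{for MCOV}.\end{cases}\tag{2}$$
At $I$ each of these is $\mathcal L$, which determines the coloured graph. We have shown the following.

**Proposition 1.** *Two of the four models of a coloured graph are either equal or meet in a null set of each. In particular, inclusion implies equality. Models belonging to different coloured graphs on $V$ are never equal.*

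## 4. Restrictions shared by partial and marginal correlations

Throughout this section we assume that $\mathcal R^+=\mathcal R^*$. Our aim is to show that $(\mathcal V_0,\mathcal E)$ is edge regular. For $H=\sum_{u\in\mathcal E}\delta_uT^u$, write
$$\Sigma=(zI-H)^{-1},\qquad g_\alpha=\Sigma_{\alpha\alpha},\qquad r_{\alpha\beta}=\Sigma_{\alpha\beta}/\sqrt{g_\alpha g_\beta}.$$
When $z$ exceeds the largest eigenvalue of $H$, we have $zI-H\in\mathcal R^+$. Hence $r_{\alpha\beta}$ has a common value $r_u$ on each edge class $u$, and $g_\alpha$ is constant on each vertex class. Since
$$g_\alpha=z^{-1}+z^{-3}\sum_u\delta_u^2\,d_u(\alpha)+O(z^{-4}),\tag{3}$$
the partition $\mathcal V$ refines $\mathcal V_0$.

By a *component of $H$* we mean a connected component, with at least one edge, of the graph formed by the classes with $\delta_u\ne0$. A vertex lying in no component has $g_\alpha=1/z$.

### 4.1. Variances as rational functions

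Write $\Sigma_{\alpha\beta}=p_{\alpha\beta}/\det(zI-H)$, where $p_{\alpha\beta}\in\mathbb R[z,\delta]$. For edges $\alpha\beta$ and $\alpha'\beta'$ of the same colour $u$, equality of the squared correlations gives
$$p_{\alpha\alpha}p_{\beta\beta}p_{\alpha'\alpha'}p_{\beta'\beta'}
=\left(p_{\alpha\beta}\,p_{\alpha'\alpha'}\,p_{\beta'\beta'}/p_{\alpha'\beta'}\right)^2 .$$
The denominator is not the zero polynomial, because $\Sigma_{\alpha'\beta'}=\delta_uz^{-2}+O(z^{-3})$. By unique factorization, a rational function whose square is a polynomial is itself a polynomial. We may therefore substitute any real $\delta$, even one with $\delta_u=0$, and conclude that $g_\alpha g_\beta g_{\alpha'}g_{\beta'}$ is a square in $\mathbb R(z)$.

Now fix $\delta$ and suppose that $g_\gamma g_{\gamma'}$ is a square for some vertices $\gamma,\gamma'$. Then $g_\gamma/g_{\gamma'}=h^2$, with $h$ rational and $h(\infty)=1$. For non-real $z$, the spectral decomposition of $H$ shows that $g_\gamma$ and $g_{\gamma'}$ have non-zero imaginary parts of the same sign. Their ratio thus avoids $(-\infty,0]$, and $\operatorname{Re}h\neq0$.

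It follows that $\operatorname{Re}h>0$ in both the upper and the lower half-plane, so by continuity $h$ omits the value $-1$. A non-constant rational function takes every value. Hence $h=1$ and $g_\gamma=g_{\gamma'}$. This proves:

**Lemma 1.** *Let $\alpha\beta$ and $\alpha'\beta'$ be edges of the same colour. For every $H\in\mathcal H$, the product $g_\alpha g_\beta g_{\alpha'}g_{\beta'}$ is a square in $\mathbb R(z)$. If two of its factors are equal, so are the other two.*

### 4.2. Correlations near the boundary

We next use the familiar transformation of a non-negative matrix into an electrical network by its Perron vector. Let all $\delta_u\geq0$, and let $Q$ be a component of $H$. Denote the Perron root of $H_{QQ}$ by $\lambda$ and its positive unit eigenvector by $\phi$. With $\varepsilon=z-\lambda$,
$$\Sigma_{QQ}=\varepsilon^{-1}\phi\phi^\top+M+O(\varepsilon),$$
where $M$ is the Moore–Penrose inverse of $\lambda I-H_{QQ}$. In particular, $g_\alpha$ has a simple pole at $\lambda$ for every $\alpha\in Q$.

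For an edge $\alpha\beta$ of $Q$, put $b=e_\alpha/\phi_\alpha-e_\beta/\phi_\beta$, where the $e_\alpha$ are the coordinate vectors. Then
$$r_{\alpha\beta}=1-\tfrac12\varepsilon R_{\alpha\beta}+O(\varepsilon^2),\qquad R_{\alpha\beta}=b^\top Mb.\tag{4}$$

Give each edge $\gamma\gamma'$ of $Q$ the conductance
$$c_{\gamma\gamma'}=H_{\gamma\gamma'}\phi_\gamma\phi_{\gamma'}.\tag{5}$$
The Laplacian of this network is $\Phi(\lambda I-H_{QQ})\Phi$, where $\Phi=\operatorname{diag}(\phi)$. Since $b\perp\phi$, it maps $\Phi^{-1}Mb$ to $e_\alpha-e_\beta$. Thus $R_{\alpha\beta}$ is the effective resistance between $\alpha$ and $\beta$. By Dirichlet's principle (Bollobás, 1998, Chapter IX),
$$R_{\alpha\beta}^{-1}=\min\Big\{\sum_{\gamma\gamma'}c_{\gamma\gamma'}(x_\gamma-x_{\gamma'})^2:\ x\in[0,1]^Q,\ x_\alpha=1,\ x_\beta=0\Big\}.\tag{6}$$
The minimum in (6) is continuous in the conductances, also where some of them vanish.

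Consider two edges of the same colour, lying in components with Perron roots $\lambda\geq\lambda'$. By analyticity their correlations agree for all $z>\lambda$. As $z\downarrow\lambda$, the first correlation tends to one. If $\lambda'<\lambda$, the second has a limit below one, by positive definiteness. So $\lambda=\lambda'$, and (4) yields:

**Lemma 2.** *Suppose that all $\delta_u\ge0$ and that $\delta_v>0$. All components of $H$ containing an edge of colour $v$ have the same Perron root. All edges of colour $v$ have the same effective resistance for the conductances (5).*

### 4.3. One colour

Take $H=T^v$. By Lemma 1, vertices with a common $v$-neighbour have the same function $g$. All edges of a component therefore have the same unordered pair $\{g_\alpha,g_\beta\}$. Consequently they have the same covariance $q=\Sigma_{\alpha\beta}$ and, by (3), the same pair $\{k,l\}$ of $v$-degrees. We shall show that $q$ and $\{k,l\}$ do not depend on the component.

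On the component, $(\sqrt{d_v(\alpha)})_\alpha$ is a positive eigenvector with eigenvalue $\sqrt{kl}$. By Lemma 2 this eigenvalue has a common value $\lambda_v$. The diagonal of $(zI-H)\Sigma=I$ reads $zg_\alpha=1+d_v(\alpha)q$. With $y=1/q$ we obtain
$$z^2/r_v^2=(y+k)(y+l).\tag{7}$$

If $k=l$ in some component, then $g_\alpha=g_\beta$ on its edges. By Lemma 1 the same holds on every $v$-edge, so $k=l=\lambda_v$ in every component.

Otherwise every component is bipartite. If a component $Q$ has $m$ edges and positive eigenvalues $\mu_j$, then
$$q=\frac{\operatorname{tr}(H_{QQ}\Sigma_{QQ})}{2m}=\frac1m\sum_j\frac{\mu_j^2}{\zeta-\mu_j^2},\qquad\zeta=z^2 .$$
As a function of $\zeta$, $q$ has only real zeros, and its derivative there is negative. Hence all finite poles of $y$ are simple with negative residue. Also $y/\zeta\to1$ at infinity.

Put $\kappa=k+l$, and mark a second component by a tilde. Since $kl=\tilde k\tilde l$, equation (7) gives
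$$\left(y+\tilde y+\frac{\kappa+\tilde\kappa}2\right)\left(y-\tilde y+\frac{\kappa-\tilde\kappa}2\right)=\frac{\kappa^2-\tilde\kappa^2}4 .$$
The first factor is rational with a pole at infinity, so it has a finite zero. Poles of $y$ and $\tilde y$ cannot cancel in that factor, so both functions are finite at this zero. Thus $\kappa=\tilde\kappa$.

In both cases $\{k,l\}$ is common to all components. So is $q$, because the right-hand side of (7) is increasing for $y>0$. The residue of $q$ at $z=\lambda_v$ is $\phi_\alpha\phi_\beta$, so all the conductances (5) are equal. Lemma 2 now gives the last assertion below.

**Lemma 3.** *All edges $\alpha\beta$ of colour $v$ have the same unordered pair $\{d_v(\alpha),d_v(\beta)\}$, with product $\lambda_v^2$. They have the same effective resistance $\rho_v$ in the graph $(V,v)$ with unit conductances.*

For uncoloured graphs, Assumpção et al. (2026) derive regularity or biregularity from a different uniformity condition on the edges, which they call edge-rigidity.

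### 4.4. Two colours

Let $v\ne w$ be edge colours. We first show that $w$ covers the same number of ends of every $v$-edge.

For $H=T^w$, the function $g_\alpha$ has a simple pole at $\lambda_w$ if $w$ covers $\alpha$, and equals $1/z$ otherwise. By Lemma 1, the parity of the number of covered ends is constant.

To distinguish zero from two, fix $z>\lambda_w$, put $H=T^w+tT^v$ and let $t\downarrow0$. Then
$$\Sigma=\Sigma^0+t\,\Sigma^0T^v\Sigma^0+O(t^2),$$
where $\Sigma^0=(zI-T^w)^{-1}$ has non-negative entries. A $v$-edge with no covered end has $r_{\alpha\beta}/t\to1/z$. A $v$-edge with two covered ends has
$$\liminf r_{\alpha\beta}/t\ge(\Sigma^0_{\alpha\alpha}\Sigma^0_{\beta\beta})^{1/2}>1/z.$$
The two kinds of edge therefore cannot both occur.

Let $P$ be the set of vertices covered by both colours, and suppose that it is non-empty. We shall show that $d_v/d_w$ is constant on $P$. By the preceding argument, all $v$-edges have the same number $\nu_v\in\{1,2\}$ of ends in $P$. Define $\nu_w$ likewise.

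Take $H=sT^v+tT^w$ with $s,t>0$, and let $Q$ be a component. Divide $Q$ into *cells*, placing two vertices in the same cell if their functions $g$ agree for all $s$ and $t$. By (3), $d_v$ and $d_w$ are constant on cells. By Lemma 1, the $v$-neighbours of a cell $i$ covered by $v$ lie in a single cell $j$, and those of $j$ lie in $i$. We allow $j=i$.

Let $n_i$ be the size of cell $i$. Counting edges and using Lemma 3, we get
$$n_id_v(i)=n_jd_v(j)=\lambda_v\sqrt{n_in_j}.\tag{8}$$
If $\psi_i$ is the indicator vector of $i$ divided by $\sqrt{n_i}$, it follows that $T^v\psi_i=\lambda_v\psi_j$.

Let $N$ be the number of cells in $P\cap Q$. If $\nu_v=2$, the map $i\mapsto j$ permutes these cells. If $\nu_v=1$, it matches them with the cells covered by $v$ but not by $w$. The corresponding statements hold for $w$.

Define $\lambda$ as the unique positive solution of
$$\lambda=s\lambda_v\theta_v+t\lambda_w\theta_w,\qquad
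\theta_v=(s\lambda_v/\lambda)^{2-\nu_v},\quad\theta_w=(t\lambda_w/\lambda)^{2-\nu_w}.$$
Then
$$\psi=\sum_{i\subseteq P}\psi_i+\theta_v\sum_{i:\,d_w(i)=0}\psi_i+\theta_w\sum_{i:\,d_v(i)=0}\psi_i$$
is positive on $Q$ and satisfies $H\psi=\lambda\psi$, as is seen by comparing the coefficients of each $\psi_i$. Its squared norm is $N\omega$, where
$$\omega=1+(2-\nu_v)\theta_v^2+(2-\nu_w)\theta_w^2$$
does not depend on $Q$. By (8), the conductances (5) of the $v$-edges and $w$-edges meeting a cell $i\subseteq P$ are, respectively,
$$\frac{s\lambda_v\theta_v}{\omega Nn_id_v(i)}\qquad\text{and}\qquad\frac{t\lambda_w\theta_w}{\omega Nn_id_w(i)}.$$

Set $s=1$ and let $t\downarrow0$. Then $\lambda\to\lambda_v$, $\theta_v\to1$, and $\omega$ has a finite positive limit $\omega_0$. The conductances of the $w$-edges tend to zero, while those of the $v$-edges are constant on each component of $T^v$. By (6) and Lemma 3, the resistance of a $v$-edge meeting $i$ tends to
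$$\rho_v\,\omega_0\,Nn_id_v(i)/\lambda_v .$$
Lemma 2 shows that $Nn_id_v(i)$ is the same for all cells in $P$, in all components. Interchanging the colours, so is $Nn_id_w(i)$. Taking the ratio completes the proof of:

**Lemma 4.** *For distinct edge colours $v$ and $w$, every $v$-edge has the same number of ends covered by $w$. The ratio $d_v(\alpha)/d_w(\alpha)$ is the same for all vertices covered by both colours.*

### 4.5. All colours

Let $\alpha\beta$ and $\alpha'\beta'$ have colour $v$. We claim that $\{d(\alpha),d(\beta)\}=\{d(\alpha'),d(\beta')\}$. By Lemma 4, the degree vector of a vertex covered by $v$ is determined by its $v$-degree and the set of colours covering it. If no colour covers exactly one end of the $v$-edges, all four vertices are covered by the same colours, and Lemma 3 proves the claim.

Otherwise let $w$ cover exactly one end, and label the ends so that it covers $\alpha$ and $\alpha'$. For $H=T^w$ we have $g_\beta=g_{\beta'}=1/z$, so $g_\alpha=g_{\alpha'}$ by Lemma 1. Thus $d_w(\alpha)=d_w(\alpha')$. Lemma 4 gives $d_v(\alpha)=d_v(\alpha')$, and Lemma 3 then gives $d_v(\beta)=d_v(\beta')$.

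It remains to show that any other colour $w'$ covering exactly one end covers corresponding ends of the two edges. If not, we may interchange the edges if necessary and suppose that $w'$ covers $\alpha$ and $\beta'$. Take $H=T^w+T^{w'}$. The component of $\alpha$ contains both colours, so by Lemma 2 all components have the same Perron root. The functions $g_\alpha$, $g_{\alpha'}$ and $g_{\beta'}$ have simple poles there, whereas $g_\beta=1/z$. Their product has a pole of order three, contradicting Lemma 1. The claim follows.

**Proposition 2.** *If $\mathcal R^+=\mathcal R^*$, then $\mathcal V$ refines $\mathcal V_0$ and $(\mathcal V_0,\mathcal E)$ is edge regular.*

## 5. Relations between model types

We can now treat all six pairs. If the colouring is edge regular, then $AT^uA$ is a positive multiple of $T^u$ for each $A\in\mathcal D$. Thus $\mathcal C$ consists of the members of $\mathcal L$ with positive diagonal, and we have $\mathcal S^+=\mathcal R^+$ and $\mathcal S^*=\mathcal R^*$.

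Conversely, suppose that two models with different exponents in (2) agree. Then $a_\alpha a_\beta$ is constant on each edge class for every $A=\operatorname{diag}(a_\alpha)\in\mathcal D$. Since the vertex classes can be scaled independently, the colouring is edge regular. Each equality in the second row of Table 1 therefore implies $\mathcal S^+=\mathcal S^*$, and this equality makes all four models agree.

If $\mathcal S^+=\mathcal S^*$, expanding $\pi\{(I-tX)^{-1}\}$ in powers of $t$ gives (1) for all $m$. Conversely, $K^{-1}$ is a polynomial in $K$, so walk regularity gives $\mathcal S^+\subseteq\mathcal S^*$. Equality follows from Proposition 1.

For the last pair, suppose first that $\mathcal V$ refines a partition $\mathcal V'$ for which $(\mathcal V',\mathcal E)$ is walk regular. Let $K=A(I+H)A\in\mathcal R^+$. All four models of $(\mathcal V',\mathcal E)$ agree, so $\tau(I+H)=B(I+H')B$, with $H'\in\mathcal H$ and $B$ positive diagonal and constant on the classes of $\mathcal V'$. Then $A^{-1}B\in\mathcal D$, so $\tau(K)\in\mathcal C$. Hence $\mathcal R^+\subseteq\mathcal R^*$, and the two are equal.

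Finally, suppose that $\mathcal R^+=\mathcal R^*$, and use the notation of Section 4 with $z=1$ and $\delta$ small. Put $x_\alpha=\sqrt{g_\alpha}$ and $t_u=\delta_ur_u$. The diagonal of $(I-H)\Sigma=I$ reads
$$x_\alpha^2-\sum_{u\in\mathcal E}t_u\,x_\alpha(T^ux)_\alpha=1,\qquad\alpha\in V.\tag{9}$$
At $t=0$ and $x=(1,\dots,1)$ the Jacobian with respect to $x$ is $2I$, so (9) has a locally unique solution.

By Proposition 2, each $T^u$ preserves the space of vectors that are constant on the classes of $\mathcal V_0$. The implicit function theorem therefore also gives a solution within that space. By uniqueness, $x$ is constant on these classes. Edge regularity of $(\mathcal V_0,\mathcal E)$ then makes $\Sigma_{\alpha\beta}=r_ux_\alpha x_\beta$ constant on each edge class.

Both properties persist when $I-H$ is replaced by $A(I-H)A$, with $A$ positive diagonal and constant on the classes of $\mathcal V_0$. A non-empty open subset of the RCOR model of $(\mathcal V_0,\mathcal E)$ thus lies in its MCOV model. By Proposition 1 these models agree, so $(\mathcal V_0,\mathcal E)$ is walk regular. We have proved our main result.

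**Theorem 1.** *Let $(\mathcal V,\mathcal E)$ be any coloured graph.*

*(a) Each of the equalities $\mathcal S^+=\mathcal R^+$ and $\mathcal S^*=\mathcal R^*$ holds if and only if the graph is edge regular.*

*(b) Each of the equalities $\mathcal S^+=\mathcal S^*$, $\mathcal S^+=\mathcal R^*$ and $\mathcal R^+=\mathcal S^*$ holds if and only if the graph is walk regular. All four models then agree.*

*(c) The equality $\mathcal R^+=\mathcal R^*$ holds if and only if the graph is walk regular or can be made so by merging vertex classes. Equivalently, $\mathcal V$ refines $\mathcal V_0$ and $(\mathcal V_0,\mathcal E)$ is walk regular.*

*Example 1.* The theorem leaves four possible patterns, and all occur.

- For Frets' heads, all four models agree.
- For anxiety and anger, merging vertices 1 and 3 gives an RCOP colouring. Thus RCOR equals MCOR, and no other pair agrees.
- In the four-cycle with vertex restrictions, vertices 2 and 4 share a colour but have different degree vectors. Only the equalities in (a) hold.
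- For a path on four vertices, with one edge colour and four vertex colours, neither $\mathcal V$ nor $\mathcal V_0$ gives an edge regular graph. The four models are distinct.

## 6. Decomposable graphs

In general, no fixed bound on $m$ suffices in (1). The disjoint union of cycles of lengths $k\ge4$ and $k+1$, with one vertex colour and one edge colour, satisfies (1) for $m\le k-2$ but not for $m=k-1$.

For decomposable graphs we shall show that $m=2$ suffices. The proof eliminates one vertex class at a time. Chojecki et al. (2026) use this device, together with counts of paths of length two, to evaluate normalizing constants.

Let $\mathcal G$ be decomposable and triangle regular, and let $K\in\mathcal S^+$ have inverse $\Sigma$. We prove that $\pi(\Sigma)\in\mathcal L$ by induction on $|\mathcal V|$.

The adjacency matrix $T$ of $\mathcal G$ belongs to $\mathcal L$. The diagonal of $T*T$ gives twice the degree of each vertex. The diagonal of $T*(T*T)$ gives eight times the number of triangles through it. Whether a vertex is simplicial, meaning that its neighbours form a complete set, therefore depends only on its colour. Every decomposable graph has a simplicial vertex, so some class $a\in\mathcal V$ consists of simplicial vertices. Put $b=V\setminus a$.

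Adjacent simplicial vertices have the same closed neighbourhood. Hence each connected component of the subgraph on $a$, together with its neighbours in $b$, forms a complete set.

Call a block *coloured* if it is the corresponding block of a matrix in $\mathcal L$. By edge regularity, a coloured $aa$, $ab$ or $bb$ block, extended by symmetry and zeros, belongs to $\mathcal L$. The subgraphs on $a$ and $b$ are therefore triangle regular. Moreover, if $U$ is a coloured $aa$ block, $B$ and $B'$ are coloured $ab$ blocks, and $S$ is a coloured $bb$ block, then
$$\pi(UB),\quad\pi(BS),\quad\pi(B^\top B'+B'^\top B),\quad\pi(BB'^\top+B'B^\top)\tag{10}$$
are coloured.

The subgraph on $a$ is a disjoint union of complete graphs, so $\pi$ leaves the powers of $K_{aa}$ unchanged. They are all coloured, by repeated use of $*$, and hence so is $K_{aa}^{-1}$. This settles the case $b=\emptyset$.

Otherwise put $B=K_{aa}^{-1}K_{ab}$. By the completeness noted above, $\pi$ leaves $B$ and the symmetric matrix $K_{ba}B$ unchanged. Both are thus coloured by (10). Block inversion gives
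$$\Sigma_{bb}=(K_{bb}-K_{ba}B)^{-1},\qquad\Sigma_{ab}=-B\Sigma_{bb},\qquad\Sigma_{aa}=K_{aa}^{-1}-\Sigma_{ab}B^\top .$$
By induction, $\pi(\Sigma_{bb})$ is coloured. In the other two formulae, an entry at a vertex or an edge involves only entries within one of the complete sets. Hence
$$\pi(\Sigma_{ab})=-\pi\{B\,\pi(\Sigma_{bb})\},\qquad
\pi(\Sigma_{aa})=K_{aa}^{-1}-\tfrac12\pi\{\pi(\Sigma_{ab})B^\top+B\,\pi(\Sigma_{ab})^\top\}.$$
These are coloured by (10), which completes the induction. Thus $\mathcal S^+\subseteq\mathcal S^*$, and Proposition 1 and Theorem 1 give the following.

**Theorem 2.** *A colouring of a decomposable graph is walk regular if and only if it is triangle regular. For decomposable graphs, all six equalities in Theorem 1 can therefore be decided in polynomial time.*

## 7. Likelihood equations

Let $\overline W$ be the orthogonal projection of $W$ on $\mathcal L$, obtained by averaging over each colour class. An RCOP model can be fitted by applying the uncoloured estimator to $\overline W$ (Hylleberg et al., 1993; Højsgaard and Lauritzen, 2008, Section 5.2). We now determine how far this method extends.

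The RCON likelihood equations state that $K\in\mathcal S^+$ and that $\tau(K)$ has projection $\overline W/f$ on $\mathcal L$. Under walk regularity, $\mathcal S^+=\mathcal R^+=\tau^{-1}(\Omega\cap\mathcal L)$. The equations then reduce to $\tau(K)=\overline W/f$, and have a solution exactly when $\overline W\in\Omega$. A solution always exists for positive definite $W$, because the likelihood then has compact upper level sets in the positive definite cone, in which the model is closed.

For the converse we allow any linear treatment of $W$. Let $\mathcal M$ be $\mathcal S^+$ or $\mathcal R^+$. Suppose that $\Lambda$ is a linear map such that, for every positive definite $W$, we have $\Lambda W\in\Omega$ and $\tau^{-1}(\Lambda W/f)$ maximizes the likelihood over $\mathcal M$.

Each $K\in\mathcal M$ is the unique maximizer for $W=fK^{-1}$. Therefore $\tau(\mathcal M)$ is the image of the positive definite cone under $\Lambda$, and so is an open subset of a linear space. By (2) its tangent space at $I$ is $\mathcal L$, so that linear space is $\mathcal L$. Hence $\mathcal M\subseteq\mathcal S^*$, and walk regularity follows from Proposition 1 and Theorem 1.

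**Theorem 3.** *For a walk regular coloured graph, the RCON and RCOR maximum likelihood estimates exist exactly when $\overline W\in\Omega$, and then equal $\tau^{-1}(\overline W/f)$. For any other coloured graph, neither estimate can be obtained for all positive definite $W$ by applying the uncoloured estimator to a fixed linear function of $W$.*

In particular, the closed form of the estimate for a decomposable graph (Lauritzen, 1996, Chapter 5) applies to every triangle regular colouring of that graph, with $\overline W$ in place of $W$.

*Example 2.* Biaggi et al. (2025) give triangle regular complete graphs that are not RCOP; their spaces $\mathcal L$ are Jordan algebras. The following example shows that walk regularity reaches beyond Jordan algebras as well.

For $\epsilon=\pm1$, let $\mathcal G_\epsilon$ have vertices $(i,x)$, where $0\le i\le4$ and $x\in\mathbb Z_3$, and edges
$$(0,x)(i,x)\ \ (1\le i\le4),\qquad(1,x)(2,x+1),\qquad(3,x)(4,x+\epsilon).$$
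Colour the vertices and edges by their first coordinates. Each $\mathcal G_\epsilon$ is RCOP under translation of $x$.

Fourier transformation in $x$ splits $K=\sum_u\eta_uT^u$ into three Hermitian matrices supported on the triangles $012$ and $034$. They carry a factor $\xi$ on the entry $12$ and a factor $\xi^\epsilon$ on the entry $34$, where $\xi^3=1$. The two triangles are the only cycles, so the determinants involve $\xi^\epsilon$ only through its real part. Thus $\det K$ does not depend on $\epsilon$. Since $\partial\log\det K/\partial\eta_u=\operatorname{tr}(T^u\Sigma)$, neither do the common values of $\Sigma$ on the colour classes. The disjoint union of $\mathcal G_1$ and $\mathcal G_{-1}$, with shared colours, is therefore walk regular.

In this union, start from $X=T^{12}$ and replace $X$ by $XT^u+T^uX$ for $u=20,03,34,40$ in turn. The resulting matrix links $(1,x)$ only with $(0,x+1+\epsilon)$. On edges of colour $01$ it equals one in $\mathcal G_{-1}$ and zero in $\mathcal G_1$. So no Jordan algebra of symmetric matrices containing $\mathcal L$ is mapped into $\mathcal L$ by $\pi$. For an RCOP model, the symmetric matrices commuting with the group would form such an algebra.

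## 8. Discussion and perspectives

Theorem 1 tells us when a fitted symmetry has the same interpretation before and after conditioning on the remaining variables. Part (c) and its proof show that this happens for correlations only in models obtained from a walk regular RCON model by freeing the scales of some variables.

Højsgaard and Lauritzen (2008) suggested imposing marginal symmetries in covariance graph models, where the zeros are placed in $\Sigma$. Theorems 1 and 2 concern only a matrix and its inverse, so they apply to those models after interchanging $K$ and $\Sigma$.

Walk regularity of a general graph can be tested by a randomized polynomial time procedure. By the Cayley–Hamilton theorem it suffices to check (1) for $m<|V|$. Do so for one matrix $X$, whose coefficients are drawn independently and uniformly from $\{1,\dots,n\}$. A violation is then missed with probability at most $(|V|-1)/n$ (Schwartz, 1980). We do not know a deterministic polynomial time test for general graphs. Our results also leave open when the RCOR estimate is unique for colourings that are not edge regular.
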